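# Stage-Gate Prototyping with Noisy Retests and Adjustable Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A firm with many prototypes must decide which to test, with which instrument, at what fidelity, and whether to test it again. Reservation prices do not solve this problem, and its dynamic program is exponential in the number of prototypes. We ask how much coordination and computation a near-optimal test program needs. **Methodology and Results:** Consider independent prototypes worth at most $U$, each with at most $k$ measurement instruments. We allow arbitrary finite distributions of values and noise, arbitrary fidelity–cost menus, and any number of retests. We prove that a number of parallel stages depending only on $k$ and $\varepsilon$ comes within $\varepsilon U$ of the best fully sequential policy. Such a policy can be computed in time $f(\varepsilon,k)$ times a fixed polynomial in the input size. Both results also hold when tests can alter a prototype or foreclose other tests, provided each prototype is tested at most $k$ times. In that case, the required number of stages can grow as a tower of exponentials in $k$. **Managerial Insights:** Under these assumptions, the need for central reviews stays bounded as the design pool and the number of retests grow. Our bounds are very large, so they establish a principle and do not give a practical schedule.

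**Keywords:** testing, fidelity, search, stage-gate processes, approximation schemes

## 1 Introduction

A noisy test seldom settles the fate of a prototype. A promising result invites a more precise test, and an ambiguous one may call for a different instrument. Whether the follow-up is worth its cost depends on what has been learned about every other design. In principle, then, the firm should reconsider its whole portfolio after each measurement.

Development organizations usually work differently. Teams evaluate their own designs concurrently, and management compares the results at a few review meetings, or gates (Cooper, 1990). It is natural to suspect that this arrangement becomes more wasteful as designs and retests multiply.

Bhaskaran and Erat (2024) bring the underlying problem into focus. They show that reservation prices remain optimal under noise when each prototype is tested once, at a fidelity fixed in advance. They analyze the dynamic choice of fidelity for two prototypes, and they leave repeated tests and parallel tests to future work. This article treats the three issues together.

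### Retesting at Several Fidelities: An Illustrative Example

Imagine a firm with a thousand candidate chatbots and two instruments. An automated benchmark is cheap but biased. A human panel is more reliable, but charges a set-up fee plus a fee per rater. The firm sets fidelity by choosing the number of prompts or raters.

Because of the set-up fee, two small panels cost more than one large panel. The right panel size for one chatbot therefore depends on how its rivals are doing, which changes with every result. This raises two questions:

1. How often must results be pooled across prototypes for the firm to earn nearly the sequential optimum?
2. Can such a program be found without solving the joint dynamic program?

We make three contributions. First, for independent prototypes with bounded values and a bounded number of instruments, a bounded number of gates achieves any fixed additive accuracy (Theorem 1). The bound does not depend on the number of prototypes, the number of retests, the distributions, or the cost menus. Second, for fixed accuracy and a fixed number of instruments, the policy can be computed in polynomial time (Theorem 2).

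Third, these conclusions extend to tests that irreversibly change a prototype if the number of tests per prototype is bounded. The dependence of the number of gates on that bound is then necessarily of tower type (Theorem 3). We also apply the results to normal values and noise (Proposition 2).

§2 reviews earlier work, and §3 states the model and main theorems. §4 describes the policy and the lower bounds. §5 gives extensions, and §6 concludes.

## 2 Review of Related Literature

We draw on research about test programs in product development and on the theory of costly search.

### 2.1 Parallel and sequential testing in product development

Dahan and Mendelson (2001) study how many concepts to test in parallel. Loch et al. (2001) weigh the speed of parallel tests against the savings from sequential ones, and find that imperfect tests make parallel strategies less attractive. Erat and Kavadias (2008) examine learning across related designs, which we exclude. Bhaskaran and Erat (2024) make fidelity a decision, and their model is our starting point. We add a bound on the loss from parallel testing that is uniform over a broad class of test technologies.

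### 2.2 Search theory and approximation

The rule of Weitzman (1979) fails even if the only change is that an uninspected alternative may be selected (Doval, 2018). That problem is NP-hard (Fu et al., 2023) and has multiplicative approximation schemes (Fu et al., 2023; Beyhaghi and Cai, 2023; Beyhaghi et al., 2026). These schemes use the framework of Fu et al. (2018), in which each alternative is acted on once and the past is summarized by a monotone state of constant size. That framework suits a single test per prototype. With retests, arbitrarily many partly tested prototypes remain available, and their estimates can fall as well as rise.

Repeated costly sampling is studied by Chick and Frazier (2012) and Ke and Villas-Boas (2019); Chick et al. (2026) give a recent account. Chawla et al. (2024) and Bowers et al. (2025) allow a general decision process inside each alternative. The best polynomial-time guarantee we know at that generality is a fraction $1-1/e$ of the optimum (Chawla et al., 2025). Our loss can be made arbitrarily small on the classes we treat. It is additive, however, so the multiplicative bound can be stronger when optimal profit is tiny relative to $U$. Dughmi et al. (2026) study batches of perfectly revealing inspections with set-up costs and obtain constant-factor bicriteria guarantees.

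Several of our tools are familiar. We choose a scale by averaging, as in Hochbaum and Maass (1985). We group states with similar futures, as in Ferns et al. (2004). We use a linear program in the spirit of Whittle (1988), and Poisson approximation (Le Cam, 1960). The lower bound iterates polynomial fingerprints, an idea related to identification codes (Ahlswede and Dueck, 1989). To our knowledge, the screening argument and the reduction of an arbitrarily large pool to a bounded agenda, both described in §4.1, are new.

## 3 General Model of Noisy Retesting

A firm holds $N$ prototypes and may launch at most one. Prototype $i$ moves through a finite acyclic graph of states, starting at $s_i^0$. Each state offers finitely many tests. Test $a$ costs $w(a)\ge0$ and leads to a random next state with a known law. Prototypes evolve independently.

Launching a prototype in state $s$ pays $v(s)\le U$ and ends the project. We set $v(s)=-\infty$ where launch is barred. Quitting pays zero. Profit is expected launch value minus expected test cost, and $\mathrm{OPT}$ is the largest profit of a fully adaptive policy.

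We consider two kinds of prototype.

**Retestable with $k$ instruments.** The prototype has a true value $P\le U$ and at most $k$ finite sequences of potential readings, one per instrument. Their joint law is an arbitrary distribution on a finite set, so readings may be biased and correlated.

A test names an instrument, a number $n\ge1$ of readings (its fidelity), and a positive price. It returns the next $n$ readings, or all that remain. The menu of tests is arbitrary, and each may be ordered repeatedly. An order on an exhausted instrument is void and free.

The launch value is the posterior mean of $P$, except that launching an untested prototype may be barred. The state is any summary of the history that determines the reading counts, the launch value, and the law of the next state.

**$k$-limited.** The state graph is arbitrary, but no path contains more than $k$ tests. Here a test may damage or rework the prototype, or make other tests unavailable.

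### Formulation & Analysis of Stage-Gate Policies

A *local plan* is a possibly randomized rule for testing one prototype that reacts only to that prototype's results. In a *stage*, the firm assigns a local plan to each prototype, and all plans run to completion concurrently. At the following gate, the firm reviews the results and launches, quits, or starts another stage.

A *$T$-stage policy* never uses more than $T$ stages. A plan may contain many tests, so $T$ measures coordination between prototypes and not elapsed time.

**Theorem 1.** *For every $\varepsilon>0$ and integer $k\ge1$ there is a number $T(\varepsilon,k)$ with the following property. If the prototypes are independent, have values at most $U$, and are each either retestable with $k$ instruments or $k$-limited, then some $T(\varepsilon,k)$-stage policy earns at least $\mathrm{OPT}-\varepsilon U$.*

For computation, the input consists of $U$, the individual state graphs and menus with rational data, and the lengths of the reading sequences in unary. Its size is the sum of the individual sizes, whereas the joint dynamic program involves their product.

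**Theorem 2.** *Under the same assumptions, such a policy can be computed in time $f(\varepsilon,k)\cdot\mathrm{poly}(\text{input size})$, where $f$ is computable and the degree of the polynomial is absolute. The algorithm also returns a lower bound on the policy's profit that is at least $\mathrm{OPT}-\varepsilon U$.*

The proofs appear in the Technical Appendix. Exact optimization is NP-hard, since the problem of Fu et al. (2023) is 1-limited.

## 4 Structural Properties of Stage-Gate Policies

### 4.1 Organization of the Test Cycle

The policy behind Theorem 1 has four parts.

1. **A fallback.** If a value level is easy to reach with many prototypes, some of them are reserved to secure it. The total stand-alone value of the others above that level is then bounded.
2. **A screen.** When a long shot first shows a little promise, its own team tests it until it is either dropped or promoted to *finalist*. Only boundedly many finalists are needed.
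3. **An agenda.** Management follows a decision tree of bounded size. The tree specifies when to retest a finalist and when to ask for a new finalist of a given type.
4. **A supply schedule.** A linear program assigns local plans to the remaining prototypes so that finalists arrive at the rates the agenda requires.

The main difficulty lies with prototypes of intermediate promise. They are too numerous to follow individually, yet too influential for a law of large numbers. The screen removes them. There is always a wide band of promise in which an optimal policy spends very little, so the firm can afford to test generously in that band without consulting other results. Retestability ensures that these extra tests destroy no options.

### 4.2 The Number of Stages Required

The number of stages must grow with the accuracy sought. Moreover, the loss cannot be bounded by a fraction of net profit.

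**Proposition 1.** *Fix $T$. Among instances with values in $\{0,1\}$ and one perfect test per prototype, there is one on which every $T$-stage policy loses at least $1/(5T)$. There are also instances on which every $T$-stage policy earns an arbitrarily small fraction of $\mathrm{OPT}>0$.*

Irreversible tests create a much greater need for coordination. Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for every $k\ge4$. Some instance with $n+1$ prototypes, all $k$-limited with values in $[0,1]$, has $n\ge\mathrm{tow}(2k-7)$, and every policy with at most $n/5$ stages loses at least $\varepsilon_0$ on it.*

Thus Theorem 1 fails for unrestricted test processes. For the $k$-limited class, no fixed number of exponentials in $k$ can bound $T(\varepsilon_0,k)$. The construction uses tests that alter the prototypes, and it gives no lower bound for retestable ones.

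## 5 Extensions

### 5.1 Normal Values with Dynamic Choice of Fidelity

Let the values $P_i\sim N(\mu_i,\sigma_i^2)$ be independent, with $\sigma_i>0$. Each prototype has its own finite menu of fidelities $\tau$ with positive prices. A test returns $P_i$ plus independent normal noise of variance $1/\tau^2$. Launching an untested prototype may be allowed or barred.

**Proposition 2.** *Suppose tests may be repeated without limit. For every $\varepsilon>0$, a policy whose number of stages depends only on $\varepsilon$ earns at least*
$$(1-\varepsilon)\,\mathrm{OPT}-\varepsilon\max_i(\mu_i^++\sigma_i).$$
*For rational data it can be computed in time $f(\varepsilon)\cdot\mathrm{poly}(\text{input size})$. The same holds if each prototype may be tested at most $k$ times, with constants that also depend on $k$.*

The case $k=1$ is the dynamic-fidelity problem of Bhaskaran and Erat (2024, §5.1), with finite menus and any number of heterogeneous prototypes.

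### 5.2 Costly Reviews

Suppose each gate costs $c$. In the setting of Theorem 1, the firm can still earn $\mathrm{OPT}-\varepsilon U-cT(\varepsilon,k)$. For fixed $k$ and $U$, the loss caused by review costs therefore vanishes as $c\to0$, uniformly over design pools and test menus.

## 6 Discussion & Conclusions

Retesting and dynamic fidelity take the firm beyond reservation prices, but near-optimal programs retain a bounded structure. Table 1 summarizes the results.

| Test technology | Stages needed for a small fixed additive loss |
|---|---|
| Any number of retests with $k$ instruments | Bounded independently of $N$ and the number of retests |
| At most $k$ irreversible tests per prototype | Bounded independently of $N$, but at least a tower in $k$ in the worst case |
| Unrestricted irreversible tests | Can be at least proportional to $N$ |

*Table 1: Coordination requirements for independent prototypes with bounded values.*

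Our upper bounds come from iterating a tower-type function and are far too large for direct use. We do not know whether retestable prototypes need only polynomially many stages in $k/\varepsilon$. Correlated designs and hard testing budgets also lie outside the analysis.

## References

Ahlswede, R., G. Dueck. 1989. Identification via channels. *IEEE Transactions on Information Theory* **35**(1) 15–29.

Beyhaghi, H., L. Cai. 2023. Pandora's problem with nonobligatory inspection: Optimal structure and a PTAS. *STOC*. arXiv:2212.01524.

Beyhaghi, H., T. Han, A. Luqman. 2026. Multi-selection Pandora's problem with nonobligatory inspection: A PTAS and a structural separation. arXiv:2612.07825.

Bhaskaran, S., S. Erat. 2024. Optimal prototyping with noisy measurements. Version of November 6. Published in *Manufacturing & Service Operations Management*, doi:10.1287/msom.2024.1133.

Bowers, R., E. Lindgren, B. Waggoner. 2025. Prophet inequalities for bandits, cabinets, and DAGs. Preprint.

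Chawla, S., D. Christou, T. Dang. 2025. Commitment gap via correlation gap. arXiv:2508.20246.

Chawla, S., D. Christou, A. Harlev, Z. Scully. 2024. Combinatorial selection with costly information. arXiv:2412.03860.

Chick, S. E., P. Frazier. 2012. Sequential sampling with economics of selection procedures. *Management Science* **58**(3) 550–569.

Chick, S. E., Z. Li, L. J. Hong. 2026. Economics of selection in ranking & selection: Neither fixed-precision nor fixed-budget. arXiv:2611.13451.

Cooper, R. G. 1990. Stage-gate systems: A new tool for managing new products. *Business Horizons* **33**(3) 44–54.

Dahan, E., H. Mendelson. 2001. An extreme-value model of concept testing. *Management Science* **47**(1) 102–116.

Doval, L. 2018. Whether or not to open Pandora's box. *Journal of Economic Theory* **175** 127–158.

Dughmi, S., Y. H. Kalayci, V. Livanos, A. Prasad. 2026. Batched Pandora's box. arXiv:2609.04059.

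Erat, S., S. Kavadias. 2008. Sequential testing of product designs: Implications for learning. *Management Science* **54**(5) 956–968.

Ferns, N., P. Panangaden, D. Precup. 2004. Metrics for finite Markov decision processes. *UAI*.

Fu, H., J. Li, D. Liu. 2023. Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. *STOC*. arXiv:2207.09545.

Fu, H., J. Li, P. Xu. 2018. A PTAS for a class of stochastic dynamic programs. *ICALP*.

Hochbaum, D. S., W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* **32**(1) 130–136.

Ke, T. T., J. M. Villas-Boas. 2019. Optimal learning before choice. *Journal of Economic Theory* **180** 383–437.

Le Cam, L. 1960. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* **10**(4) 1181–1197.

Loch, C. H., C. Terwiesch, S. Thomke. 2001. Parallel and sequential testing of design alternatives. *Management Science* **47**(5) 663–678.

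Weitzman, M. L. 1979. Optimal search for the best alternative. *Econometrica* **47**(3) 641–654.

Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* **25A** 287–298.

## Technical Appendix

### Proof of Theorem 1

Scale so that $U=1$, and let $1/\varepsilon\ge4$ be an integer. We prove a loss of $O(\varepsilon)$ with an absolute constant, which suffices. Making a policy quit on an event of probability $p$ loses at most $p$.

We also use *shelving*. To shelve a prototype, stop testing it, feed the policy results simulated from their conditional law, and quit if the policy launches it. What the policy sees has the same law as before. The loss is therefore the prototype's expected subsequent contribution, meaning its launch value minus its test costs.

#### Step 1: The fallback

Let $G(s,y)$ be the maximum of $E[(v(s_{\rm end})-y)^+-\text{cost}]$ over local plans from $s$. Put $M=2/\varepsilon^3$. Let $y$ be the smallest element of $\{0,\varepsilon,\dots,1\}$ with $\sum_iG(s_i^0,y)\le M$.

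**Claim 1.** *If $y>0$, there are $1/\varepsilon$ disjoint groups of prototypes, each of which earns at least $y-4\varepsilon$ on its own in $\varepsilon^{-2}$ stages.*

*Proof.* Give each prototype its optimal plan at $y'=y-\varepsilon$. Say it succeeds if it ends with $v>y'$. Let $q_i$ be its success probability, $R_i=E(v-y')^+$, and $C_i$ its expected cost. Then $C_i\le R_i\le q_i$, and $\sum q_i>M$.

Form batches greedily, closing a batch once its probability $p$ of containing a success reaches $\varepsilon$. Within a batch, all predecessors of any member fail with probability above $1-\varepsilon$. Hence $\sum q_i\le2p$ in every batch, including an unfinished one. At least $\varepsilon^{-3}$ batches are therefore closed. Form $1/\varepsilon$ groups of $\varepsilon^{-2}$ batches.

Run one batch of a group per stage, and launch the first success. Measuring launch values relative to $y'$, a batch earns at least $\sum((1-\varepsilon)R_i-C_i)\ge-2\varepsilon p$. Over the batches reached, these terms total at least $-2\varepsilon$ in expectation. The group succeeds with probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$. Its profit is at least $(1-\varepsilon)y'-2\varepsilon\ge y-4\varepsilon$. ∎

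An optimal policy launches from one of these groups with probability at most $\varepsilon$. Shelve that group and hold it in reserve. If $y=0$, reserve nothing.

Subtract $y$ from all remaining values, and call the new optimum $\mathrm{OPT}'$. Then $y+\mathrm{OPT}'\ge\mathrm{OPT}-\varepsilon$. A policy with profit $\Pi$ in the new problem, followed by the reserve whenever it quits, earns at least $\Pi+y-4\varepsilon$ in the original problem.

We now work in the new problem and write $u(s)=G(s,y)$. Since the other prototypes can be simulated, whatever a policy does to one prototype has the law of a local plan. Two facts follow.

- A prototype in state $s$ makes a subsequent expected contribution of at most $u(s)$.
- If $s'$ is its state at a later stopping time, then $Eu(s')\le u(s)+E[\text{intervening cost on it}]$.

Fix an optimal policy $\pi$. Its profit is nonnegative, so its expected cost is at most 1. For any stopping times $t_i$ under $\pi$,
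$$\sum_iE\,u(s_i(t_i))\le M+1.\tag{A.1}$$

#### Step 2: The screen

Put $\lambda=1+(M+1)/\varepsilon$ and $J=(\lambda+k+1)/\varepsilon$. Given a rational $\theta\in(0,\varepsilon]$, define
$$\rho=\frac{\varepsilon\theta}{M+1},\qquad L=\Big\lceil\frac{M+2}{\varepsilon\rho}\Big\rceil,\qquad\gamma=\frac{\varepsilon}{kL},\qquad H=\frac1\varepsilon\Big(kL+\frac2{\varepsilon\gamma}\Big).$$
Step 4 specifies a further number $\xi>0$ that depends only on $(\varepsilon,k,\theta)$. Set $\eta=\min\{\theta/2,\varepsilon\xi/(L+2)\}$. Start with $\theta=\varepsilon$ and repeatedly use $\eta$ as the next $\theta$. This produces $J$ disjoint *bands* $[\eta,\theta)$, none of which depends on the instance.

Fix a band. A prototype is a *candidate* until it first reaches a state with $u\ge\eta$, possibly at time zero. At that moment it is *screened*:

- A $k$-limited prototype is promoted to *finalist* if $u\ge\theta$, and is dropped otherwise.
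- A retestable prototype follows a local plan that maximizes $E[(u(s_{\rm end})-\rho)^+-\lambda\cdot\text{cost}]$ from every state. It is promoted if $u(s_{\rm end})>\rho$, and is dropped otherwise.

If a retestable prototype is dropped, optimality of stopping implies that every further local plan satisfies
$$E(u(s_{\rm end})-\rho)^+\le\lambda E[\text{cost}].\tag{A.2}$$

A *step* $a$ is a test on a candidate together with any screening it triggers. Write $w(a)$ for its expected cost and $p(a)$ for its promotion probability. Its *load* is $w(a)+p(a)$.

Call a policy *regular* if it:

- performs the initial screenings, and then only takes steps and tests finalists;
- launches only finalists;
- quits once $L$ prototypes have been promoted;
- keeps each candidate's total load at most $\xi$.

**Claim 2.** *For one of the $J$ bands, some regular policy has expected cost at most 2 and profit at least $\mathrm{OPT}'-7\varepsilon$.*

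*Proof.* Run $\pi$ and insert the screenings, hiding their results from $\pi$. When $\pi$ later orders $n$ readings, buy the same test and hand it the oldest $n$ readings of that instrument that it has not seen. It sees the same readings as before and launches the same prototype. The only loss is the screening cost.

A screening from $s$ with expected cost $C$ has nonnegative objective. Hence $\lambda C\le Eu(s_{\rm end})\le u(s)+C$. By (A.1), the total expected screening cost is at most $(M+1)/(\lambda-1)=\varepsilon$. The expected sum of $u$ after screening is at most $M+2$, so the expected number of promotions is at most $(M+2)/\rho$.

Next shelve every prototype when it is dropped. For the $k$-limited prototypes, the loss is at most the probability $b$ that $\pi$ launches one that has visited a state with $u\in[\eta,\theta)$. Summed over bands, $b$ is at most $k+1$.

For a retestable prototype $i$, let $t_i$ be the first time, from the end of its screening on, at which $\pi$ launches it or the state seen by $\pi$ has $u\ge\theta$. By (A.1), the expected number of $i$ for which $t_i$ occurs is at most $1+(M+1)/\theta$.

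The contribution of a dropped prototype is at most $E[u(s_i');\,t_i\text{ occurs}]$. Here $s'_i$ is its state at $t_i$ given all readings, including the hidden ones. Use $u\le(u-\rho)^++\rho$ and (A.2). The total loss is at most
$$\lambda B+\rho\big(1+(M+1)/\theta\big)\le\lambda B+2\varepsilon,$$
where $B$ is the expected amount that $\pi$ spends on prototypes whose running maximum of $u$, as seen by $\pi$, lies in $[\eta,\theta)$. Summed over bands, $B$ is at most 1. Some band therefore has $b+\lambda B\le\varepsilon$.

Three changes remain. Quitting instead of launching a candidate loses at most $\eta\le\varepsilon$. Quitting at $L$ promotions loses at most $\varepsilon$, by Markov's inequality. Finally, shelve a candidate just before a step would take its total load above $\xi$. The expected total load is at most $L+2$, so at most $(L+2)/\xi$ candidates are shelved in expectation. Each loses less than $\eta$, for a total of at most $\varepsilon$. ∎

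#### Step 3: Finitely many types of finalist

A *bundle* for an instrument is a collection of its tests, with repetition, that obtains as many readings as possible for a total price of at most $\gamma$. A *move* on a finalist is a single test or, for a retestable finalist, a bundle. We admit only moves costing at most 1.

Fix finite nets of probability distributions, of mesh $\varepsilon/H$ in total variation, and define types recursively. The 0-type of $s$ is $v(s)^+$ rounded down to a multiple of $\varepsilon$. Its $h$-type consists of that number and the set of *descriptions* of its moves. A description has two entries:

- the move's cost, rounded up to a multiple of $\varepsilon/H$;
- a net point within $\varepsilon/H$ of the law of the resulting $(h-1)$-type.

The number $K\ge2$ of possible types with $h\le H$ depends only on $\varepsilon$ and $H$. A new finalist is assigned its $H$-type. Let $p_\kappa(a)$ be the probability that step $a$ yields a finalist of type $\kappa$.

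In the *reduced problem*, finalists are replaced by their types. They move and incur costs according to the descriptions, and they pay their rounded values when launched. Policies must be regular and make at most $H$ moves.

Let $z$ be the multiset of types produced by the initial screenings, and $c_0$ the expected cost of those screenings. Let $W(z)$ be the optimal profit from then on, with $W(z)=0$ if $|z|\ge L$.

**Claim 3.** *For the band of Claim 2, $EW(z)-c_0\ge\mathrm{OPT}'-O(\varepsilon)$.*

*Proof.* Take the policy of Claim 2. On a retestable finalist, execute tests priced above $\varepsilon\gamma$ directly. Serve cheaper tests from bundles as follows. Buying a bundle opens a credit of $\gamma$ for that finalist and instrument. Each cheap test is charged against the credit, and a new bundle is bought when the credit is insufficient.

A bundle has at least as many readings as the tests charged against it, unless the instrument is exhausted. The policy can therefore be handed the same readings as before.

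Every closed credit has been used to at least $(1-\varepsilon)\gamma$, and at most $kL$ credits remain open. The extra expected cost is at most $2\varepsilon/(1-\varepsilon)+kL\gamma\le4\varepsilon$. The expected number of moves, including those on $k$-limited finalists, is at most $kL+2/(\varepsilon\gamma)=\varepsilon H$. Quitting before move $H+1$ loses at most $\varepsilon$. Quitting instead of paying more than 1 for a move loses nothing.

To run this policy in the reduced problem, simulate each finalist's underlying history conditional on its type. At each move, couple the simulated and observed successor types, and quit if they differ. Coupling failures, cost rounding and value rounding each lose at most $\varepsilon$. ∎

#### Step 4: Agendas and supply

Put
$$g=\varepsilon/K,\qquad\delta=\varepsilon g^2/(4L),\qquad Q=L/(\varepsilon\delta).$$
Let $\mathcal T$ be the complete $K$-ary tree of depth $H+Q$, with $D$ nodes. Put $d=D(K+1)$ and $\Gamma=1+D(L+1)/\varepsilon$. Choose $r$ with $1/r$ an integer and $2r\Gamma\le g/4$. Then choose a rational $\zeta>0$ such that
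$$(2/r+1)^d e^{-r^2/(4\zeta)}\le\varepsilon,\qquad\zeta(\Gamma+1)(\Gamma+D)\le\delta.\tag{A.3}$$
Set $\xi=\zeta/D$. None of these choices involves $\eta$, so the definitions in Step 2 are not circular.

An *agenda* for $z$ is a decision tree, embedded in $\mathcal T$, that starts with the finalists in $z$. Each node does one of the following:

- It makes a move on a current finalist and branches on the resulting type.
- It makes a *draw* of a type $\kappa$, which adds a finalist of that type with probability $\delta$ and otherwise adds nothing.
- It launches a current finalist or quits.

Each path has at most $H$ moves and $Q$ draws. Let $\Pr(\nu)$ be the probability of reaching node $\nu$. Let $A$ be the expected launch value minus move costs. Let $n_\kappa(\nu)$ count the draws of type $\kappa$ on the path to $\nu$, including $\nu$.

A *supply schedule* gives each candidate a local plan of steps at each node, to be executed just before that node's action. Suppose the plans along the path to $\nu$ are executed in order. Write $c_{i\nu}$ for the expected cost of candidate $i$ at $\nu$, and $x_{i\nu\kappa}$ for its probability of promotion there with type $\kappa$. Consider
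$$\begin{aligned}\text{maximize}\quad&A-\sum_\nu\Pr(\nu)\sum_ic_{i\nu}\\ \text{subject to}\quad&\sum_{\nu'\preceq\nu}\sum_ix_{i\nu'\kappa}\ge\delta n_\kappa(\nu)-g&&\text{for all }\nu,\kappa,\\&\sum_{\nu,\kappa}x_{i\nu\kappa}\le\zeta&&\text{for all }i,\\&\sum_{i,\nu}\Big(c_{i\nu}+\sum_\kappa x_{i\nu\kappa}\Big)\le\Gamma,\end{aligned}\tag{A.4}$$
where $\nu'\preceq\nu$ means that $\nu'$ lies on the path to $\nu$. Let $V(z)\ge0$ be the maximum over agendas and schedules. Set $V(z)=0$ if $|z|\ge L$.

**Claim 4.** $V(z)\ge W(z)-5\varepsilon$.

*Proof.* Take an optimal policy for the reduced problem. Its expected cost is at most 1, and $E\sum p(a)\le L$, where the sum is over its steps.

*Replacing promotions by draws.* Define *shadow dynamics*, in which each step follows its conditional law given no promotion. Run the policy under these dynamics. After step $a$, make a draw of type $\kappa$ with probability $p_\kappa(a)/\delta$, with at most one draw in total. This is possible because $p(a)\le\xi\le\delta$. If the draw succeeds, tell the policy that the candidate was promoted with that type. Otherwise report the shadow outcome. What the policy sees has the correct law.

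For each $\kappa$, the running sum of $p_\kappa(a)$ minus $\delta$ times the number of $\kappa$-draws is a martingale. The variances of these martingales sum to at most $\delta L$. By Kolmogorov's inequality, the probability that any of them falls below $-g/2$ is at most $4\delta L/g^2=\varepsilon$.

Quit before a draw would cause such a deficit, before draw $Q+1$, and before the total load would exceed $(L+1)/\varepsilon$. Each of the last two events has probability at most $\varepsilon$ by Markov's inequality. The resulting policy $\pi'$ earns at least $W(z)-3\varepsilon$.

*Unfolding the policy.* Run $\pi'$ until its first move, draw or termination, and place that action at the root of $\mathcal T$. For every possible outcome, continue an independent copy of the process at the corresponding child. Repeating this produces a random agenda.

It also produces a vector $X=\sum_iX^i\in\mathbb R_+^d$. For each node, $X^i$ records the sums of $w(a)$ and of each $p_\kappa(a)$ over the steps taken there on candidate $i$. We have $\|X^i\|_1\le\zeta$ and $\|X\|_1\le\Gamma-1$.

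The first constraint of (A.4) holds for $X$ with $g/2$ in place of $g$. Let $Y\le1$ be the objective of (A.4) evaluated at this agenda and $X$. Outcomes of moves and draws have their prescribed laws given the past, so $EY$ equals the profit of $\pi'$.

*Removing the dependence between candidates.* Let $\mathcal K_i$ be the set of expected vectors that candidate $i$ can generate by local plans on $\mathcal T$. These plans use the shadow dynamics and have load at most $\xi$ on every path. The set $\mathcal K_i$ is compact and convex. Let $h_i$ be its support function. Then $h=\sum h_i$ is the support function of $\mathcal K=\sum\mathcal K_i$.

Fix $b\in[-1,1]^d$, and put $t=r/(4\zeta)$ and $b'=b-r\mathbf1$. Include the accumulated load in a candidate's state, and define backwards
$$\Psi_i(\nu,s)=\max\Big\{\prod_{\nu'\text{ child of }\nu}\Psi_i(\nu',s),\ \ \max_a e^{t\,b'_\nu\cdot(w(a),\,(p_\kappa(a))_\kappa)}\,E\Psi_i(\nu,s')\Big\}.$$
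The inner maximum is over permitted steps, and $s'$ is the shadow successor. Note that $\Psi_i\ge1$.

A step changes only one candidate, and the copies at different children are conditionally independent. Backward induction therefore gives
$$Ee^{tb'\cdot X}\le\prod_i\Psi_i(\text{root},s_i^0).$$
Each factor equals $Ee^{tb'\cdot Z}$, where $Z$ is the vector generated by the maximizing local plan, again with independent copies at children. Here $\|Z\|_1\le\zeta$ and $EZ\in\mathcal K_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$e^{tb'\cdot Z}\le1+tb'\cdot Z+4t^2\zeta\|Z\|_1=1+tb\cdot Z.$$
Hence $Ee^{tb'\cdot X}\le e^{th(b)}$, and $\Pr(b'\cdot X>h(b)+r)\le e^{-r^2/(4\zeta)}$.

By (A.3), with probability at least $1-\varepsilon$ we have $b'\cdot X\le h(b)+r$ simultaneously for all $b$ on the grid of mesh $r$. Round an arbitrary $b\in[-1,1]^d$ down to that grid. Since $h$ is nondecreasing,
$$b\cdot X\le h(b)+r+2r\|X\|_1\le h(b)+g/4.$$
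By separation, $X$ is then within $g/4$ of $\mathcal K$ in the $\ell_1$ norm.

If $EY\le\varepsilon$, the agenda that quits proves the claim. Otherwise, since $Y\le1$, some realization within $g/4$ of $\mathcal K$ has $Y\ge EY-\varepsilon$. Fix its agenda, and choose local plans that generate a point of $\mathcal K$ within $g/4$ of $X$.

Run these plans under the true dynamics, stopping each candidate on promotion. Costs do not rise. Each promotion probability lies between $1-\xi$ and 1 times its shadow value, because the earlier promotion probabilities on any path sum to at most $\xi$. The shortfall in the first constraint is at most $g/2+g/4+\xi\Gamma\le g$. The other constraints hold, and the objective is at least $Y-g/4$. ∎

#### Step 5: Running the agenda

**Claim 5.** *Any feasible solution of (A.4) can be carried out with the actual prototypes in at most $2(H+Q)+1$ stages, with a loss of at most $4\varepsilon$.*

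*Proof.* At each node, use one stage for the supply plans and, if needed, one for the move. Treat finalists as types for the moment.

Keep a half-line for each type $\kappa$, beginning with an empty segment of length $2g$. At node $\nu$, append a segment of length $\sum_ix_{i\nu\kappa}$. Place the newly promoted finalists of that type independently and uniformly in it.

Let $\ell=-\ln(1-\delta)\le\delta+\delta^2$. The $j$th draw of type $\kappa$ takes a finalist from $((j-1)\ell,j\ell]$ if there is one. The first constraint of (A.4) and $Q\delta^2\le g$ ensure that this interval has already been laid out. In addition, quit at the outset with probability $1-e^{-2\varepsilon}$.

Suppose first that the promotion counts were independent Poisson variables with the stated means. The procedure would then be the same as using independent unit-rate Poisson processes on the half-lines, and quitting if an initial segment contains a point. Without that quitting rule, draws succeed independently with probability $\delta$. With it, each node $\nu$ is reached with probability at most $\Pr(\nu)$, and at most $2\varepsilon$ of launch value is lost.

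Now fix $\nu$, and imagine executing all supply plans on the path to it regardless of outcomes. The probability of reaching $\nu$ is the expectation of a $[0,1]$-valued function of the promotion counts before $\nu$. This function is the same for actual and Poisson counts.

Candidates are independent, and each is promoted at most once, with some probability $x_i\le\zeta$. A Bernoulli variable with mean $x_i$ can be coupled to a Poisson variable of the same mean with error at most $x_i^2$. The array of counts is therefore within $\sum x_i^2\le\zeta\Gamma$ of the Poisson array in total variation. Launch values and move costs together change by at most $D\zeta\Gamma$.

Candidate $i$ incurs a cost at $\nu$ only if it was not promoted earlier. In that case the earlier counts are those of the other candidates. These are independent of $i$ and within $\zeta(\Gamma+1)$ of the Poisson array. Its expected cost at $\nu$ is thus at most $c_{i\nu}(\Pr(\nu)+\zeta(\Gamma+1))$. By (A.3), all these errors total at most $\varepsilon$.

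Finally, implement each described move by an actual move with that description. Couple the actual successor type to the described law, and quit if the coupling fails. Failure has probability at most $\varepsilon$ over all $H$ moves. Actual costs are no higher than described costs. Launching, or quitting if the actual value is negative, pays at least the rounded value. ∎

Perform the initial screenings, carry out an optimal solution of (A.4) for the observed $z$, and use the reserve on quitting. By Claims 1–5, the profit is at least $\mathrm{OPT}-O(\varepsilon)$. The number of stages is at most $2(H+Q+1)+\varepsilon^{-2}$. Its maximum over the $J$ bands depends only on $\varepsilon$ and $k$. ∎

### Proof of Theorem 2

Backward induction on the individual graphs gives $G$, the fallback groups, the screening plans, and the laws of steps. Bundles are found by the knapsack recursion over the number of readings. Their laws, and then all types, follow by recursion on the same graphs. All numbers have polynomial bit length, up to a factor depending on $(\varepsilon,k)$.

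For a fixed agenda, (A.4) is a linear program. For each candidate, node and state, introduce the probability of taking each step and the probability of resting there. Require that the probability inherited from the parent, plus that arriving through steps, equal that leaving through steps plus that resting. The root inherits the initial state, and every child inherits its parent's resting probabilities. Every schedule gives such a flow, and normalizing a flow gives a randomized schedule. The quantities $c$ and $x$ are linear in the flow.

The numbers of groups, bands, multisets with $|z|<L$, and agendas depend only on $(\varepsilon,k)$. Enumerate them all. Compute the law of $z$ by adding prototypes one at a time, merging all outcomes with $|z|\ge L$.

For every group and band, Claims 1 and 5 certify a profit of at least $y-c_0+EV(z)-8\varepsilon$. By Claims 2–4, the largest certificate is at least $\mathrm{OPT}-O(\varepsilon)$. Return it with its policy, and rescale $\varepsilon$. ∎

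### Proof of Proposition 1

Let each value be 1 with probability $p$, let each test cost $(1-b)p$, and bar untested launches. Then $\mathrm{OPT}\to b$ as $N\to\infty$.

Consider a stage that tests $n$ prototypes before any success has been found, and put $x=np/(1-p)$. It adds at most
$$1-e^{-x}-(1-b)(1-p)x\le(b+p)^2$$
to profit. Here we used $\max_{x\ge0}\{1-e^{-x}-(1-c)x\}=c+(1-c)\ln(1-c)\le c^2$ for $0<c<1$. Thus $T$ stages earn at most $T(b+p)^2$.

For the first statement, take $b=1/(2T)$, $p$ small and $N$ large. For the second, take $p=b\to0$ and $N$ large. ∎

### Proof of Theorem 3

Notation in this proof is local.

*Labels.* Let $q_0=2^{10}$ and $q_{t+1}=q_t^{\sqrt{q_t}}$. A label of level $t$ is an element of $\mathbb F_{q_t}^3$. Write a label of level $t+1$ as $\alpha=(x,y)$, where $x$ is its first coordinate. Identify $x$ and $y$ bijectively with polynomials over $\mathbb F_{q_t}$ of degrees below $\sqrt{q_t}$ and $2\sqrt{q_t}$, respectively. Define
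$$S(\alpha)=\{(r,x(r),y(r)):r\in\mathbb F_{q_t}\}.$$
These sets have two properties.

(a) For distinct $\alpha,\gamma$ of level $t+1$, a uniform element of $S(\gamma)$ lies in $S(\alpha)$ with probability at most $2/\sqrt{q_t}$. This follows by counting roots.

(b) For $\gamma$ of level $t+2$ and $\beta$ of level $t$, a uniform $\alpha\in S(\gamma)$ has $\beta\in S(\alpha)$ with probability at most $1/q_t$. This holds because the first coordinate of $\alpha$ is uniform.

Put $h=k-3$, $n=q_{2h-2}$ and $B=100n^2$. Since $\sqrt{q_{t+1}}\ge2^{\sqrt{q_t}}$, we have $n\ge\mathrm{tow}(2k-7)$.

A *message* is a tuple $(j,b_1,\dots,b_j,z)$ with $1\le j\le n$ and all other entries in $\{1,\dots,B\}$. There are at most $B^{n+2}\le\sqrt{q_{2h}}/B$ messages, because $q_{2h-1}\ge B$ and $\sqrt{q_{2h-1}}\ge2(n+3)$. Identify them with distinct labels of level $2h+1$.

*Tests.* There are $n$ satellites and one master.

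- The first test of satellite $j$ chooses $b_1,\dots,b_{j-1}$ and returns a uniform $b_j$. Its second test chooses $z$, completing a message $\gamma$. With probability $p/n$ the satellite is *live* and receives a uniform label from $S(\gamma)$. Otherwise it has no further tests.
- The first test of the master chooses $x_1,\dots,x_n$ and returns a uniform key $z^*$. Its second test chooses $j$ and gives it the label $(j,x_1,\dots,x_j,z^*)$.
- A prototype holding a label $\alpha$ of level at least 2 has one test for each $\gamma\in S(\alpha)$. That test replaces $\alpha$ by a uniform element of $S(\gamma)$.

Satellites thus descend through even levels to 0, and the master through odd levels to 1.

*Values.* Let $m=q_0^3$. Take $m+2$ equally spaced points from $0.5$ to $0.51$, and index the interior ones as $y_\beta$ by the labels of level 0. A satellite's final test, which produces $\beta$ of level 0, also tosses a fair coin. It sets the launch value to $y_\beta$ on heads. In all other cases a satellite is worth 0.

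The master is worth $1/2$ until it takes a final test, available at a label $\alpha$ of level 1. That test changes its value to $X_\alpha$, defined as follows. Let $X$ equal 0 with probability $1/2$, equal 1 with probability $1/4$, and otherwise be a uniform grid point. To obtain $X_\alpha$, move each outcome $y_\beta$ with $\beta\in S(\alpha)$ to a uniformly chosen neighboring grid point.

With $\varphi(y)=E\max(X,y)$, there is an absolute constant $g\in(0,1)$ such that
$$EX_\alpha<0.38,\qquad E\max(X_\alpha,y_\beta)=\varphi(y_\beta)+g\mathbf1\{\beta\in S(\alpha)\}.$$
The satellite's final test indexed by $\gamma$ costs $\frac12\big(E_{\beta\in S(\gamma)}\varphi(y_\beta)-\frac58\big)\ge0$. All other tests are free. Put $p=g/10$. Every prototype is $k$-limited.

*A sequential policy.* Take the satellites' first tests in order, entering all earlier outputs each time. Enter these outputs in the master, and then enter its key in every satellite. If none is live, launch the master.

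Otherwise give the master the index of a live satellite. From then on, whichever of the two has the higher level chooses the other's label as $\gamma$. This ends with $\beta\in S(\alpha)$. Take the master's final test exactly when the coin shows heads, and launch the better of the two. Conditional on a live satellite, the profit is $9/16+g/2$.

*An arbitrary $T$-stage policy.* Execute the plans within each stage one after another. Sample the set $I$ of live satellites in advance, hidden from the policy. Conditional profit is at most $1/2$ if $I$ is empty, and at most 1 if $|I|\ge2$.

Suppose $I=\{j\}$. Call the master and satellite $j$ *aligned* if their labels have adjacent levels and the lower belongs to $S$ of the higher. Let $F$ be the event that they are ever aligned.

Condition on the history at the first final test. If it is the master's, subsequent expected profit is at most $\frac12EX_\alpha+\frac12E\max(X_\alpha,0.51)<9/16$. If it is the satellite's, its cost cancels the variation in $\varphi$, leaving at most $9/16$ plus $g$ times the conditional probability of $F$. With no final test, profit is at most $1/2$. Conditional profit is therefore at most $9/16+g\Pr(F\mid I=\{j\})$.

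Call satellite $j$ *consistent* if its message equals $(j,x_1,\dots,x_j,z^*)$. Consider how a first alignment can arise without consistency.

It could arise when the master takes its first label. The satellite's first label must then lie in $S$ of a message other than its own. By (a) and a union bound over messages, this has probability at most $2/B$.

Otherwise it arises from a random draw out of some $S(\gamma)$. If the other prototype's label is one level above the drawn label, it differs from $\gamma$, since equality would mean consistency or an earlier alignment. Then (a) applies. If it is one level below, (b) applies. Each level is drawn at most once, so the total probability of all these cases is at most
$$2/B+\sum_{t\ge0}\big(2/\sqrt{q_t}+1/q_t\big)<0.08.$$

If two consistent satellites had their first tests in the same stage, the one with the higher index guessed the other's output. The probability of any such correct guess is at most $n^2/B=0.01$. The expected number of consistent satellites is therefore at most $T+0.01n$.

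A satellite that enters $z$ before the key is drawn is live and consistent with probability at most $p/(nB)$. For one that enters $z$ afterwards, consistency is determined before its live indicator is revealed. For $T\le n/5$, it follows that
$$\Pr(|I|=1,F)\le p\,(0.08+1/B+0.01+T/n)\le0.3p.$$
Finally, $\Pr(|I|=1)\ge p(1-p)$ and $\Pr(|I|\ge2)\le p^2/2$. The loss is at least
$$\tfrac g2p(1-p)-0.3gp-\tfrac12p^2\ge g^2/100=:\varepsilon_0.\qquad∎$$

### Proof of Proposition 2

Scale so that $\max_i(\mu_i^++\sigma_i)=1$. Then $\mathrm{OPT}\le N$.

*Capping the values.* Fix a policy with nonnegative profit. Let $P^*$ be the true value it launches, or 0 if it quits. Put $y=3(\mathrm{OPT}+1)$. Let $x_i$ be the probability that the posterior mean of $i$ ever exceeds $y$, and let $X=\sum x_i$.

Suppose the first crossing comes from a normal increment of variance $s^2$. The conditional second moment of the overshoot is at most $s^2$, and the remaining posterior variance is at most $1-s^2$. A prototype launched without crossing has posterior mean at most $y$ and variance at most 1. Hence
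$$E\big[((P^*-y)^+)^2\big]\le X+1,$$
and the expected test cost $C$ is at most $y+\sqrt{X+1}$.

For each $i$ with $x_i>0$, form a local plan that imitates the policy until $i$ crosses. Run these plans in increasing order of expected cost divided by $x_i$, and launch at the first crossing. The probability of reaching a plan decreases along this order. By Chebyshev's sum inequality, the expected cost is at most $C/X$ times the probability of success.

If $X\ge3$, this policy earns at least $(1-e^{-3})(y-(y+2)/3)>\mathrm{OPT}$, which is impossible. Thus $X<3$. For $U\ge y+1/\varepsilon$,
$$E(P^*-U)^+\le\frac{X+1}{4(U-y)}\le\varepsilon.$$
Replacing $P_i$ by $\min(P_i,U)$ therefore lowers the optimum by at most $\varepsilon$.

*Making the model finite.* Let $1\le U=O(N+1/\varepsilon)$, and let "polynomial" refer to $N$ and $1/\varepsilon$. Each of the following changes costs $O(\varepsilon)$. In each case, policies transfer back prototype by prototype, which preserves stages.

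(i) Discard tests priced above $U$. Discard prototypes with $\mu_i<-N/\varepsilon$, for which $EP_i^+\le\varepsilon/N$. All remaining values have polynomial second moments.

(ii) In the unlimited case, put $\gamma=\varepsilon/N$. Among a prototype's tests priced below $\varepsilon\gamma/U$, take one with the largest $\tau^2/w$. Replace all these tests by a single test that repeats it until the price reaches $\gamma$. View measurements as increments of a Brownian motion with drift $P_i$, with precision as time. The credit argument of Claim 3 applies and adds $O(\varepsilon)$ to expected cost.

All prices are now at least inverse polynomial. By Markov's inequality, there is a polynomial $n_0$ such that a policy with nonnegative profit orders more than $n_0$ tests with probability at most $\varepsilon/U$. In the $k$-limited case, skip this change and put $n_0=k$.

(iii) Let $Z_i=(P_i-\mu_i)/\sigma_i$. Give each prototype $\lceil2N^2/(\varepsilon a)^2\rceil$ readings $aZ_i+N(0,1)$, and let fidelity $\tau$ buy $\lceil\tau^2\sigma_i^2/a^2\rceil$ of them.

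Any earlier policy can be imitated using Brownian bridges. If the readings run out, simulate further ones from a posterior draw $P_i'$. This loses at most $\sum_iE|P_i-P_i'|\le\varepsilon$.

Conversely, take a policy for the new model with nonnegative profit. Halt any plan that would exceed $n_0$ tests on its prototype, and quit at the next gate. This loses at most $\varepsilon$. Each actual test falls short of the required precision by less than $a^2$, and we fill the shortfall with driftless noise. The relative entropy between the two processes is at most $Nn_0a^2/2$. Payoffs have polynomial second moments that do not depend on $a$. By the Pinsker and Cauchy–Schwarz inequalities, an inverse polynomial $a$ makes the difference in profit at most $\varepsilon$.

(iv) Round $Z_i$ to a fine bounded grid. Given a grid value $z$, put the readings on a fine bounded lattice. Give the $j$th lattice point a weight $h_jq_z^{\,j}$, where $h_j$ and $q_z$ are rational approximations to the corresponding factors of the normal density. After readings are spread uniformly over their cells, grids of polynomial size achieve any prescribed inverse polynomial error in total variation for all readings jointly. Profits then change by at most $\varepsilon$, as in (iii).

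The count and sum of the readings are sufficient statistics, so the state graph has polynomial size. In the $k$-limited case, the state also records the number of tests.

The resulting prototypes are retestable with one instrument, or $k$-limited. Apply Theorem 2 with accuracy $\varepsilon^2$ for every power of two $U$ from 1 to $2(3N+3+1/\varepsilon)$, and keep the best certificate. If all certificates are negative, quit.

Capping never raises a policy's profit, so every certificate is valid up to $O(\varepsilon)$. One of the caps lies between $y+1/\varepsilon$ and twice that number. For this cap, the total loss is $O(\varepsilon)+\varepsilon^2U=O(\varepsilon)(\mathrm{OPT}+1)$. Rescaling $\varepsilon$ completes the proof. ∎
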